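\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Int}{\Delta_n^{\circ}}

\title{Social Power Evolution on a Single Timescale:\\
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Jia, Friedkin, and Bullo on the single-timescale
DeGroot-Friedkin (DF) model concerns irreducible influence networks that have
at least three nodes and are not stars. It states that social power converges
exponentially, from every non-autocratic initial condition, to a unique
interior equilibrium that ranks the individuals by centrality. This paper gives
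a short, self-contained proof. The key observation is that the
centrality-weighted sum of the log-odds of the self-weights never decreases,
which follows from one polynomial identity and Jensen's inequality. This
function keeps trajectories away from the boundary of the simplex, its
maximizer is the equilibrium, and an elementary error bound then gives
uniqueness and the exponential rate. The same function treats stars and
reducible networks. There too every trajectory converges, and it does so
exponentially unless all power tends to the center of a star-shaped sink with
at least three nodes. This exception cannot be removed.
\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
The DF model~\cite{JMFB} couples DeGroot's averaging of opinions with
Friedkin's mechanism of reflected appraisal. In its single-timescale version,
individuals revise their self-weights after every round of discussion, and the
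self-weights follow a quadratic map of the simplex. The central result on this
map is the convergence theorem of Jia, Friedkin, and
Bullo~\cite[Theorem~3.2]{JFB}. Its difficulty is that an individual with
self-weight $s$ passes on the amount $s(1-s)$, which decreases for $s>1/2$.
Hence the map is not monotone, and one must rule out that a powerful
individual absorbs all the power. Our aim is a proof in which large
self-weights need no separate treatment.

\paragraph*{Literature review}
Xu \emph{et al.}~\cite{XLB} introduced the map and proved convergence for
doubly stochastic interactions. Xia \emph{et al.}~\cite{XLJB} obtained
exponential rates in the doubly stochastic setting. Chen
\emph{et al.}~\cite{CLBXB} analyzed a continuous-time version in which no
interpersonal weight exceeds $1/2$, so that all self-weights eventually fall
below $1/2$. Askarzadeh \emph{et al.}~\cite{AFHCG} developed
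$\ell_1$-contraction criteria for nonlinear Markov chains. Their basic
criterion requires a nonnegative Jacobian, which the present map has only where
no self-weight exceeds $1/2$.

The only earlier proof of the general theorem known to us is that
of~\cite{JFB}. It imports the interior equilibrium and its uniqueness
from~\cite{JMFB}, bounds trajectories away from the boundary through a long
case analysis on the interaction weights, and concludes with an external result
on infinite products of stochastic matrices.

Closest in spirit to our approach is the work of Halder~\cite{H} on the
original DF map, which has the same interior equilibrium. He characterizes that
point as the minimizer of an entropy-like function, whose convexity is a
theorem of Vontobel~\cite{V}. Our function is a different one, and we do not
need it to be convex. We borrow three ideas. Our use of Jensen's inequality is
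the classical proof that a Markov kernel decreases relative entropy; for that
fact see~\cite[Section~4.4]{CT}. Comparing a state with the equilibrium through
the extreme ratios of their entries comes from~\cite{JMFB}. Deriving a
geometric rate from a descent inequality and an error bound is a standard
scheme in optimization~\cite{LT}.

\paragraph*{Statement of contributions}
Section~\ref{sec:model} recalls the model and states two lemmas: a log-odds
Lyapunov function, which we have not seen used for this model, and an error
bound. Section~\ref{sec:irr} states the results of~\cite{JFB} for irreducible
networks, of which Theorem~\ref{thm:main} is the main one. Its proof, contained
in Appendices~\ref{app:lemmas} and~\ref{app:irr}, has no case analysis and no
matrix products, and the only result it uses beyond elementary analysis is the
Perron-Frobenius theorem. Section~\ref{sec:red} and Appendix~\ref{app:red} are
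not needed for the main theorem. They recover the results of~\cite{JFB} for
reducible networks, with one necessary correction.

\section{The single-timescale DF model}\label{sec:model}

Let $\Delta_n=\{x\in\R^n \mid x\geq0,\ \one^\top x=1\}$, with $n\geq 2$, and
let $\Int$ be the set of its positive vectors. The vertices $\e_1,\dots,\e_n$
are called \emph{autocratic}. Inequalities and scalar functions act on vectors
entrywise, $\|\cdot\|$ is the maximum norm, and
\[
  f(s)=s(1-s).
\]
A \emph{relative interaction matrix} is a row-stochastic matrix $C=(c_{ij})$
with zero diagonal. Its digraph has an edge $i\to j$ when $c_{ij}>0$. It has
\emph{star topology} with center $k$ if every edge meets $k$, that is, if
$c_{jk}=1$ for all $j\neq k$. If $C$ is irreducible, the Perron-Frobenius
theorem says that the kernel of $C^\top-I$ is spanned by a vector $c\in\Int$,
whose entries are the \emph{centrality scores}.

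\begin{definition}[Single-timescale DF model \cite{XLB,JFB}]
Given a relative interaction matrix $C$, the self-weights $x(t)\in\Delta_n$
obey $x(t+1)=F(x(t))$, where
\begin{equation}\label{eq:F}
  F(x)=x^2+C^\top f(x)=x+(C^\top-I)f(x).
\end{equation}
\end{definition}

The map $F$ preserves the sum of the entries, sends $\Delta_n$ and $\Int$ into
themselves, and fixes each vertex. We record two known facts with their proofs;
compare \cite[Lemma~3]{XLB} and \cite[Lemma~2.3]{JMFB}.
\begin{enumerate}
\item[(P1)] If $x\in\Delta_n$ is not a vertex, then $f(x)$ and $x$ have the
same support, so $F$ enlarges the support by exactly its out-neighbors. Thus,
if $x(0)$ is not a vertex and $t\geq n$, the support of $x(t)$ is the set of
nodes reachable from the support of $x(0)$. For irreducible $C$ this means
$x(t)\in\Int$.
\item[(P2)] For irreducible $C$, the equation $C^\top c=c$ gives
$1-2c_k=\sum_{j\neq k}c_j(1-c_{jk})$. Thus $c_k\leq1/2$, with equality exactly
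when $C$ has star topology with center $k$.
\end{enumerate}

For irreducible $C$, define on
$\Omega=\{x\in\R^n\mid x>0,\ \one^\top x\leq1\}\subset(0,1)^n$ the function
\[
  V(x)=\sum_{i=1}^n c_i\,\ell(x_i),\qquad \ell(s)=\log\frac{1-s}{s}.
\]

\begin{lemma}[Log-odds Lyapunov function]\label{lem:V}
Let $C$ be an irreducible relative interaction matrix and let $x\in\Omega$.
\begin{enumerate}
\item[(i)] (\textbf{Descent:}) If $y\in\Omega$ and $y\geq F(x)$, then
\begin{equation}\label{eq:descent}
  V(y)\leq V(x)-\sum_{i=1}^n c_i(y_i-x_i)^2 .
\end{equation}
\item[(ii)] (\textbf{Barrier:}) For every node $k$,
\begin{equation}\label{eq:barrier}
  V(x)\geq(1-2c_k)\log\frac{x_k}{1-x_k}.
\end{equation}
If $C$ does not have star topology, the sublevel sets of $V$ in $\Omega$ are
compact.
\end{enumerate}
\end{lemma}

The main theorem uses only $x\in\Int$ and $y=F(x)$. The general form has the
same proof and will allow a sink of a reducible network to receive power from
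outside.

\begin{lemma}[Error bound]\label{lem:err}
Let $C$ be an irreducible relative interaction matrix with $n\geq3$, and let
$x^*\in\Int$ be a fixed point of $F$. There is $\gamma>0$ such that
\begin{equation}\label{eq:err}
  \|F(x)-x\|\geq\gamma\,\bigl(\min\nolimits_j x_j\bigr)\,\|x-x^*\|
  \qquad\text{for all }x\in\Int .
\end{equation}
\end{lemma}

\section{The model over irreducible influence networks}\label{sec:irr}

The two theorems of this section are Theorems~3.1 and~3.2 of~\cite{JFB}. We say
that $x(t)$ converges \emph{exponentially} to $x^*$ if
$\|x(t)-x^*\|\leq A\theta^t$ for some $A>0$ and $\theta\in(0,1)$. Since the
vertices are fixed, $A$ must be allowed to depend on $x(0)$.

\subsection{Networks with star topology}

\begin{theorem}[Star topology]\label{thm:star}
Let $n\geq3$, and let $C$ be an irreducible relative interaction matrix having
star topology with center $1$.
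\begin{enumerate}
\item[(i)] (\textbf{Equilibria:}) The vertices are the only fixed points of $F$
in $\Delta_n$.
\item[(ii)] (\textbf{Convergence property:}) If $x(0)\in\Delta_n$ is not a
vertex, then $x(t)\to\e_1$.
\end{enumerate}
\end{theorem}

\subsection{General row-stochastic interactions}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n\geq3$, and let $C$ be an irreducible relative interaction matrix without
star topology.
\begin{enumerate}
\item[(i)] (\textbf{Equilibria:}) Besides the vertices, $F$ has exactly one
fixed point $x^*$ in $\Delta_n$. It lies in $\Int$, and $x_i^*-x_j^*$ has the
same sign as $c_i-c_j$ for all $i,j$.
\item[(ii)] (\textbf{Convergence property:}) If $x(0)\in\Delta_n$ is not a
vertex, then $x(t)$ converges exponentially to $x^*$, with a rate $\theta$ that
depends only on $C$.
\end{enumerate}
\end{theorem}

\begin{remark}[The equilibrium]
The proof finds $x^*$ as the minimizer of $V$ on $\Int$. It satisfies
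$x_i^*\propto c_i/(1-x_i^*)$, which is also the equilibrium equation of the
original DF model~\cite{JMFB}. Self-weights above $1/2$ can persist in the
limit. For example, if $C$ has rows $(0,\frac12,\frac12)$,
$(\frac34,0,\frac14)$, $(\frac34,\frac14,0)$, then
$c=(\frac37,\frac27,\frac27)^\top$ and $x^*=(\frac35,\frac15,\frac15)^\top$.
\end{remark}

\section{The model over reducible influence networks}\label{sec:red}

A \emph{sink} is a strongly connected component $S$ that no edge leaves. The
block $C_{SS}$ is an irreducible relative interaction matrix, so $|S|\geq2$ and
$S$ has its own centrality scores. The \emph{power} of $S$ is the sum of its
self-weights. Networks with one sink and with several sinks are treated
separately in \cite[Theorems~4.1 and~4.2]{JFB}. The next statement covers both.

\begin{theorem}[Any number of sinks]\label{thm:red}
Let $C$ be any relative interaction matrix.
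\begin{enumerate}
\item[(i)] (\textbf{Equilibria:}) The fixed points of $F$ in $\Delta_n$ are the
vertices and the vectors built as follows. Put zero outside the sinks, divide
the total power $1$ among the sinks arbitrarily, and on a sink $S$ of power
$\zeta$ put
\begin{enumerate}
\item[(a)] zero, if $\zeta=0$;
\item[(b)] any vector of $\Delta_2$, if $\zeta=1$ and $|S|=2$;
\item[(c)] all power on the center, if $\zeta=1$ and $S$ is a star with
$|S|\geq3$;
\item[(d)] in all other cases, a positive vector that is uniquely determined by
$C_{SS}$ and $\zeta$ and is ordered like the centrality scores of $S$.
\end{enumerate}
\item[(ii)] (\textbf{Monotonicity:}) The power of a sink never decreases. It
remains zero if the sink is not reachable from the support of $x(0)$.
\item[(iii)] (\textbf{Convergence property:}) If $x(0)\in\Delta_n$ is not a
vertex, then $x(t)$ converges to one of the vectors built in~(i). The
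convergence is exponential unless case~(c) occurs in the limit.
\end{enumerate}
\end{theorem}

\begin{remark}[The exception is necessary]
The arXiv version of \cite[Theorem~4.2]{JFB} does not set case~(c) apart, and
its assertions of positivity and of exponential convergence fail in that case.
Let the network be the disjoint union of a two-cycle and a three-node star with
center $1$, and let the support of $x(0)$ be the star. Then $s(t)=1-x_1(t)$ is
positive and tends to zero by Theorem~\ref{thm:star}. From
$x_1(t+1)\leq x_1(t)^2+s(t)$ we get $s(t+1)/s(t)\geq x_1(t)\to1$, so the
convergence is not exponential.
\end{remark}

\section{Conclusion}

The convergence theory of the single-timescale DF model follows from the
descent of one explicit function and one error bound. The function also
explains the special role of stars: they are exactly the irreducible networks
for which a coefficient $1-2c_k$ in the barrier~\eqref{eq:barrier} vanishes.
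Our rate is obtained by compactness, and we have not made it explicit in terms
of $C$.

\appendices

\section{Proofs of Lemmas~\ref{lem:V} and~\ref{lem:err}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:V}]
For (i), put $a=f(x)$ and $b=y-x^2$, so that $b\geq C^\top a>0$. Expanding
both sides verifies the identity
\[
  b_i(1-y_i)=y_i(1-x_i)^2-(y_i-x_i)^2 .
\]
Since $0<y_i(1-x_i)^2\leq1$, it gives
\begin{equation}\label{eq:key}
  \ell(y_i)-\ell(x_i)+\log\frac{b_i}{a_i}
  =\log\frac{b_i(1-y_i)}{y_i(1-x_i)^2}
  =\log\Bigl(1-\frac{(y_i-x_i)^2}{y_i(1-x_i)^2}\Bigr)
  \leq-(y_i-x_i)^2 .
\end{equation}
For each $i$, the weights $c_jc_{ji}/c_i$ sum to one over $j$. Jensen's
inequality therefore yields
\[
  \sum_i c_i\log\frac{b_i}{c_i}
  \geq\sum_i c_i\log\Bigl(\sum_j\frac{c_jc_{ji}}{c_i}\,\frac{a_j}{c_j}\Bigr)
  \geq\sum_{i,j}c_jc_{ji}\log\frac{a_j}{c_j}
  =\sum_j c_j\log\frac{a_j}{c_j},
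\]
that is, $\sum_i c_i\log(b_i/a_i)\geq0$. Multiplying \eqref{eq:key} by $c_i$
and summing proves~\eqref{eq:descent}.

For (ii), the function $\ell$ is decreasing and $x_i\leq1-x_k$ for $i\neq k$,
so $\ell(x_i)\geq\ell(1-x_k)=-\ell(x_k)$. Hence
$V(x)\geq c_k\ell(x_k)-(1-c_k)\ell(x_k)$, which is~\eqref{eq:barrier}. Without
star topology, (P2) and \eqref{eq:barrier} bound all entries away from $1$ on a
sublevel set. Every term of $V$ is then bounded below there, hence also above,
and this bounds all entries away from $0$. By continuity of $V$, the sublevel
set is compact.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:err}]
Put $q_j=f(x_j)/f(x_j^*)$ and $L=(C^\top-I)\diag(f(x^*))$, so that $F(x)-x=Lq$.
The kernel of $L$ is one-dimensional, and it contains $\one$ because $x^*$ is
fixed. Thus $\|Lq\|$ and $\max_j q_j-\min_j q_j$ both define norms on
$\R^n/\R\one$, and for some $\gamma_0>0$ independent of $x$,
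\begin{equation}\label{eq:osc}
  \|F(x)-x\|\geq\gamma_0\bigl(\max\nolimits_j q_j-\min\nolimits_j q_j\bigr).
\end{equation}
Assume $x\neq x^*$. Let $R=x_i/x_i^*$ be the largest and $r=x_k/x_k^*$ the
smallest of the ratios $x_j/x_j^*$, so that $r<1<R$. The sums of the remaining
entries, $\sigma=1-x_i-x_k$ and $\sigma^*=1-x_i^*-x_k^*$, satisfy
$r\sigma^*\leq\sigma\leq R\sigma^*$. From $1-x_i=rx_k^*+\sigma$ and
$1-x_k=Rx_i^*+\sigma$ we obtain
\[
  q_i=Rr+R\,\frac{\sigma-r\sigma^*}{1-x_i^*}\geq Rr+r(\sigma-r\sigma^*),
  \qquad
  q_k=Rr-r\,\frac{R\sigma^*-\sigma}{1-x_k^*}\leq Rr-r(R\sigma^*-\sigma).
\]
Therefore $q_i-q_k\geq\sigma^*r(R-r)$. Here $r\geq\min_jx_j$ and
$R-r\geq\|x-x^*\|$. So \eqref{eq:osc} gives \eqref{eq:err} with
$\gamma=\gamma_0\min_{j\neq l}(1-x_j^*-x_l^*)$, which is positive because
$n\geq3$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:star} and~\ref{thm:main}}\label{app:irr}

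\begin{IEEEproof}[Proof of Theorem~\ref{thm:star}]
For (i) we argue as in~\cite{JFB}. By (P1), a fixed point other than a vertex
lies in $\Int$. There $1-x_j>x_1$ for $j\geq2$, so
$F_1(x)=x_1^2+\sum_{j\geq2}x_j(1-x_j)>x_1$, a contradiction.

For (ii), we have $c_1=1/2$ by (P2), so $V\geq0$ by~\eqref{eq:barrier}. Summing
\eqref{eq:descent} over $t\geq n$ shows that $x(t+1)-x(t)\to0$. Every limit
point is therefore fixed, and so is a vertex. For $k\geq2$ we have $c_k<1/2$,
and since $V(x(t))$ is bounded above, \eqref{eq:barrier} excludes $\e_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For (i), Lemma~\ref{lem:V}(ii) shows that $V$ attains its minimum over $\Int$
at some point $x^*$. Then \eqref{eq:descent} forces $F(x^*)=x^*$. Any fixed
point other than a vertex lies in $\Int$ by (P1), and so equals $x^*$
by~\eqref{eq:err}. By \eqref{eq:F}, $f(x^*)=\alpha c$ for some $\alpha>0$.
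Hence, for $i\neq j$,
\[
  \alpha(c_i-c_j)=(x_i^*-x_j^*)(1-x_i^*-x_j^*),
\]
and the last factor is positive because $n\geq3$.

For (ii), let $E=V-V(x^*)\geq0$ on $\Int$, and let $Q\subset\Int$ be a sublevel
set of $E$. It is compact and forward invariant by Lemma~\ref{lem:V}. There are
constants $0<m<M$ such that
\begin{equation}\label{eq:chain}
  m\|x-x^*\|^2\leq E(x)-E(F(x))\leq E(x)\leq M\|x-x^*\|^2
  \qquad\text{for all }x\in Q.
\end{equation}
Indeed, the first inequality combines \eqref{eq:descent} and \eqref{eq:err}.
For the last, $E(x)/\|x-x^*\|^2$ is bounded near the interior minimizer $x^*$
by Taylor's theorem, and on the rest of $Q$ by compactness. It follows from
\eqref{eq:chain} that $E(F(x))\leq(1-m/M)E(x)$ on $Q$. By (P1) we may choose
$Q$ to contain $x(n)$, and then
\[
  m\|x(t)-x^*\|^2\leq E(x(t))\leq(1-m/M)^{t-n}E(x(n))
  \qquad\text{for all }t\geq n .
\]
In particular the trajectory eventually enters $\{E\leq1\}$, whose constants
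$m$ and $M$ depend only on $C$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

\begin{IEEEproof}
Let $T$ be the set of nodes outside the sinks, and let
$\varepsilon(t)=\sum_{i\in T}x_i(t)$. Fix a sink $S$, and let $F_S$, $V$, and
$\Omega$ be the objects of Section~\ref{sec:model} for the matrix $C_{SS}$. The
restriction $z(t)$ of $x(t)$ to $S$ satisfies
\begin{equation}\label{eq:inflow}
  z(t+1)=F_S(z(t))+w(t),\qquad w(t)=C_{TS}^\top f(x_T(t))\geq0,\qquad
  \|w(t)\|\leq\varepsilon(t).
\end{equation}
Since $F_S$ preserves sums, the power $\zeta(t)$ of $S$ is non-decreasing.
Together with (P1), this proves~(ii). It also shows that $\varepsilon(t)$ is
non-increasing.

From now on, let $x(0)$ not be a vertex. We claim that $\varepsilon(t)\to0$
exponentially, and may assume $T\neq\emptyset$. By (P1) and (ii), some sink has
power at least $\delta>0$ for all $t\geq n$, so $f(x_T(t))\geq\delta x_T(t)$.
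Every node of $T$ reaches a sink, so the series $h=\sum_{p\geq0}C_{TT}^p\one$
converges, with $h\geq\one$ and $(I-C_{TT})h=\one$. The claim follows from
\[
  h^\top x_T(t+1)=h^\top x_T(t)-\one^\top f(x_T(t))
  \leq(1-\delta/\|h\|)\,h^\top x_T(t),\qquad t\geq n .
\]
In particular, a fixed point other than a vertex vanishes on $T$. By
\eqref{eq:inflow}, a vector that vanishes on $T$ is fixed exactly when its
restriction to each sink $S$ is fixed by $F_S$.

Let $\zeta=\lim_t\zeta(t)$. The sinks gain power only from $T$, so
$0\leq\zeta-\zeta(t)\leq\varepsilon(t)$. If $\zeta>0$, then $z(t)\in\Omega$ for
$t\geq n$ by (P1), and \eqref{eq:descent} applies to the pair $z(t),z(t+1)$
because $w(t)\geq0$. In each of the four cases we now find the fixed points of
$F_S$ with sum $\zeta$ and prove that $z(t)$ converges.

\emph{Case (a).} Here $z(t)=0$ for all $t$.

\emph{Case (b).} Here $\|F_S(z)-z\|=|z_1-z_2|(1-z_1-z_2)$. Thus every point of
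$\Delta_2$ is fixed, and $\|z(t+1)-z(t)\|\leq2\varepsilon(t)$, which gives
exponential convergence.

\emph{Case (c).} The fixed points are given by Theorem~\ref{thm:star}(i). Since
$w(t)\to0$ and $\zeta(t)\to1$, the proof of Theorem~\ref{thm:star}(ii) applies
to $z(t)$.

\emph{Case (d).} The sublevel sets of $V$ in
$\{z>0\mid\one^\top z\leq\zeta\}$ are compact. For $\zeta=1$ this is
Lemma~\ref{lem:V}(ii). For $\zeta<1$, the bound $z_k\leq\zeta$ replaces
\eqref{eq:barrier} in its proof. On the invariant set
$\Sigma=\{z>0\mid\one^\top z=\zeta\}$ we have $z_i+z_j<1$ for $i\neq j$, which
is all that the hypothesis $n\geq3$ was used for in Lemma~\ref{lem:err} and
Theorem~\ref{thm:main}. Their proofs therefore apply with $\Sigma$ in place of
$\Int$. The only change is that $\sigma$ and $\sigma^*$ each contain the extra
summand $1-\zeta$, and this preserves $r\sigma^*\leq\sigma\leq R\sigma^*$
because $r<1<R$. We obtain a unique fixed point $z^*\in\Sigma$, its ordering,
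and \eqref{eq:chain} on each sublevel set in $\Sigma$. By (P1), any other
nonnegative fixed point with sum $\zeta$ is a vertex.

Finally, $V(z(t))$ is non-increasing for $t\geq n$, so $z(t)$ stays in a
compact subset of $\Omega$. The rescaled vectors $u(t)=\zeta z(t)/\zeta(t)$
then stay in a compact subset of $\Sigma$, and hence in a sublevel set
$Q\subset\Sigma$. We have $\|u(t)-z(t)\|\leq\varepsilon(t)$, so
\eqref{eq:inflow} gives $u(t+1)=F_S(u(t))+O(\varepsilon(t))$. As
$E=V-V(z^*)$ is Lipschitz on the invariant set $Q$,
\[
  E(u(t+1))\leq(1-m/M)\,E(u(t))+O(\varepsilon(t)).
\]
Thus $E(u(t))\to0$ exponentially. By \eqref{eq:chain}, $u(t)$ converges
exponentially to $z^*$, and so does $z(t)$.
\end{IEEEproof}

\end{document}
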